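\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\LARGE Price Alignment with Finitely Many Virtual Traders\\[4pt]
in Multi-Settlement Electricity Markets}\\[10pt]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}

\noindent
Virtual traders buy electricity in the Day-Ahead (DA) market and settle at the Real-Time (RT) price. Capponi, Iyengar, Yang, and Bienstock show that the gap between the DA price and the expected RT price vanishes as the number $N$ of traders tends to infinity. We determine how large the gap can be for finite $N$. We consider one delivery period and pure strategy equilibria in which risk-neutral traders submit arbitrary monotone decrement bids, and we allow an independent nonnegative shock to DA supply. Suppose the market has a strategic load-serving entity (LSE), a conventional supplier, and a regular cost curve and demand density. Without a shock, the worst equilibrium gap has exact order $1/N$. If the traders' bids must also remain optimal whatever the LSE bids, the exact order is $N^{-1}(1+\mu)^{-N}$ for an explicit $\mu>0$. Under a uniform shock, the worst expected gap has exact order $1/N^2$. Under any unbounded shock with finite mean, \emph{two} traders align the prices exactly in \emph{every} equilibrium. We prove corresponding upper bounds on the DA discount in markets with strategic renewable suppliers, provided the expected spread is a decreasing Lipschitz function of DA dispatch.

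\medskip
\noindent{\bf Keywords:} Virtual trading, electricity market, supply function equilibrium, uniform-price auction, rate of convergence

\section{Introduction}
Wholesale electricity in the U.S. is traded twice: first in a day-ahead (DA) auction, and again in a real-time (RT) market once demand is known. A large load-serving entity (LSE) can profit from this design by holding back DA demand, which leaves the DA price below the expected RT price. \emph{Virtual trading} is meant to remove this discount. A trader who places a decrement (DEC) bid buys in the DA market and is paid the RT price, without taking delivery.

\citet{capponi} study this remedy in a game with random demand, strategic renewable suppliers, and traders who submit bid functions. Their central result (Propositions 5 and 7 of their paper) is that the two prices coincide in the limit of infinitely many traders. The proof passes to the limit in the first order conditions of differentiable bids. It leaves open how many traders are needed, and how the answer depends on which equilibrium is played.

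We answer both questions for one delivery period of their model. We let the $N$ traders use any nonincreasing DEC bid, including block bids, and impose no symmetry. We also allow a nonnegative shock $\eps$ to DA supply that is independent of RT conditions; the original game has $\eps\equiv0$. Consider first the market without renewable suppliers, under a regularity condition on costs and on the demand density (Assumption~\ref{as:bench}). Our main result, Proposition~\ref{pr:main}, gives the largest expected absolute gap over pure strategy equilibria.
\begin{enumerate}[(i)]
\item Without a shock, it is $\Theta(1/N)$.
\item Without a shock, and among equilibria whose virtual bids stay optimal for every quantity the LSE might submit, it is $\Theta(N^{-1}(1+\mu)^{-N})$. Here $\mu>0$ is the rate at which the expected RT price falls with the DA price.
\item For a shock with maximum $\bar\eps$ whose upper tail satisfies a doubling condition, it is $\Theta\big(N^{-1}\,\Prob(\eps>\bar\eps-1/N)\big)$. For a uniform shock this is $\Theta(1/N^2)$.
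\item For every unbounded shock with finite mean, it is zero for all $N\ge2$.
\end{enumerate}
The lower bounds come from equilibria that we construct and verify against all deviations of the traders and of the LSE.

The upper bounds rest on a single inequality, which says that no trader gains by adding one block to her bid. We therefore obtain bounds on the DA discount with strategic renewable suppliers as well, for any RT behavior under which the expected spread is a decreasing Lipschitz function of DA dispatch (Propositions~\ref{pr:bounded}--\ref{pr:two}). For such markets we do not prove matching lower bounds, and we prove existence only when renewable output is offered at cost in real time. Lastly, in the market without renewable suppliers or shocks, we locate the LSE's DA quantity in every equilibrium with positive differentiable bids. An example shows that virtual trading can raise this quantity.

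\subsection{Literature Review}
The closest work is \citet{capponi}, whose payoffs and settlement rules we adopt. An $O(1/N)$ estimate for differentiable bids is implicit in their proofs. \citet{you} obtain a gap of order $1/N$ in closed form for a quantity game with quadratic costs and deterministic demand. \citet{tang} and \citet{mather} study large populations of virtual bidders facing nonstrategic load, and \citet{ito} study limited arbitrage against a dominant seller. \citet{stevens} model perfect virtual trading by unlimited bids at the no-arbitrage price. We use those bids for existence, and we give conditions under which their outcome is the only possible one. Table~\ref{tab:lit} compares the results.

\begin{table}[h]
\centering\small
\begin{tabular}{lccl}
\hline
Paper & Virtual bids & Random demand & Price gap with $N$ traders\\ \hline
\citet{you} & quantities & no & order $1/N$\\
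\citet{capponi} & differentiable & yes & tends to $0$\\
This paper, no shock & monotone & yes & $\Theta(1/N)$\\
\quad robust equilibria & monotone & yes & $\Theta(N^{-1}(1+\mu)^{-N})$\\
\quad uniform shock & monotone & yes & $\Theta(1/N^2)$\\
\quad unbounded shock & monotone & yes & $0$ for $N\ge2$\\ \hline
\end{tabular}
\caption{Results on price alignment. Our entries are worst cases under Assumption~\ref{as:bench}.}
\label{tab:lit}
\end{table}

Our methods draw on the theory of uniform-price auctions. \citet{wilson} and \citet{back} show that steep bids sustain underpricing. \citet{licalzi} show that elastic supply limits it, and \citet{kremer} show that discrete bids do so by restoring price competition. The idea of disciplining bid functions by requiring optimality across a range of shocks is due to \citet{km}. The resulting ex post equilibria have a power form with exponent $N-1$ \citep{back,rudkevich,holmberg}, and our construction adapts that form. One can also read from these formulas that the margin at a given quantity vanishes as the range of the shock grows. We add two things. Our bounds for random shocks cover all pure Nash equilibria, including asymmetric ones, discontinuous ones, and those that are not ex post optimal. Moreover, the volume sold to the traders is set here by a strategic LSE, whose choice determines the base $1+\mu$ of the exponential rate.

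We describe the relevant market rules in \S\ref{sc:inst} and the model in \S\ref{sc:model}. The basic equilibrium properties are in \S\ref{sc:analysis}, the main results in \S\ref{sc:impact}, and two examples in \S\ref{sc:ex}. Section~\ref{sc:concl} concludes. Proofs are in the appendices.

\section{Institutional Details}\label{sc:inst}
Two features of DA auctions guide our model. First, a virtual bid is a list of blocks, each with a quantity and a limit price. Actual bid curves are thus not differentiable, and a trader can always add a block. Second, bids are sealed. A trader commits to her curve without seeing the LSE's quantity or the other orders that will reach the independent system operator (ISO). We capture this in two alternative ways: by a random shock, or by asking that bids remain optimal for every quantity of the LSE.

\section{Model}\label{sc:model}
We fix one delivery period. The participants are an LSE, a conventional supplier, $N_S\ge0$ renewable suppliers, and $N\ge2$ virtual traders. Demand $D\ge0$ is bounded, and the renewable capacities $Q_i$ lie in $[0,\overline Q]$. Both are revealed after the DA market clears. Traders are risk neutral and face no fees or position limits.

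\subsection{DA Market}
The conventional supply function $C$ is continuous, strictly increasing, and unbounded, with $C(0)=0$. We write $P=C^{-1}$. Renewable supplier $i$ submits a continuous nondecreasing function $S_i$ with $S_i(0)=0$. Total physical supply is $Y=C+\sum_iS_i$.\footnote{\citet{capponi} allow $C$ to vanish below a minimum price. Lemmas~\ref{le:clear}--\ref{le:block} and Propositions~\ref{pr:bounded}--\ref{pr:two} need strict monotonicity only for $Y$.} The LSE submits a quantity $q\ge0$.

Trader $v$ submits a nonincreasing function $B_v:(0,\infty)\to[0,\infty]$ that is finite at large prices. At price $p$ she accepts any quantity between the one-sided limits $B_v(p+)$ and $B_v(p-)$. We set $B_v=\infty$ on $(-\infty,0]$; buying at price zero never causes a loss.

Participants outside the game submit price-insensitive financial offers of total size $\eps\ge0$. This \emph{shock} has finite mean, is independent of $(D,Q_1,\dots,Q_{N_S})$, and is unknown when bids are placed. The ISO selects a price $p_f\ge0$ and quantities $b_v$ with
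\begin{equation}\label{eq:clear}
Y(p_f)+\eps=q+\sum_{v=1}^Nb_v,\qquad B_v(p_f+)\le b_v\le B_v(p_f-).
\end{equation}
The price is unique (Lemma~\ref{le:clear}). Ties among traders are broken by any measurable rule.

\subsection{RT Market}
The RT price $p_s\ge0$ is determined by demand, the capacities, the DA price, and the commitments $S_i(p_f)$. It is zero when the deliverable DA commitments cover demand. Otherwise it clears the residual demand against the remaining conventional supply and the renewable suppliers' RT offers. We fix any rule that selects these offers, for instance a supply function equilibrium. Given the functions $S_i$, let $m(p)$ be the expected RT price when the DA price is $p$. The \emph{price gap} is
\[
g(p)=m(p)-p .
\]

\subsection{Decision Problems and Equilibrium Definition}
Trader $v$ maximizes $\E[g(p_f)b_v]$. The LSE minimizes $\E[p_fq+(D-q)^+p_s]$. A renewable supplier maximizes its expected DA and RT revenue, net of any shortfall bought back at $p_s$.

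\begin{definition}[Equilibrium]
An \emph{equilibrium} is a pure strategy Nash equilibrium in $(q,(S_i),(B_v))$. When $\eps\equiv0$, it is \emph{robust} if the traders' bids remain best responses to one another after $q$ is replaced by any $q'\ge0$.
\end{definition}

The larger class of bids loses none of the equilibria of \citet{capponi}. Without a shock, a deviating trader simply picks a point on her residual supply curve. A differentiable, strictly decreasing bid reaches any such point with positive quantity, and small bids approach the payoff of not trading. Since their definition requires optimality at each delivery time, Proposition~\ref{pr:bounded}(i) below applies to their game at each time at which its hypotheses hold.

\section{Equilibrium Analysis}\label{sc:analysis}
We work backward, starting with what is needed from the RT market.

\subsection{RT Market}
\begin{assumption}\label{as:gen}
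At the submitted renewable supply functions:
\begin{enumerate}[(i)]
\item $g$ is continuous and strictly decreasing, and $g(p^*)=0$ for some $p^*>0$;
\item for some $L<\infty$, $g(p)-g(p')\le L\,(Y(p')-Y(p))$ whenever $0\le p<p'\le p^*$.
\end{enumerate}
\end{assumption}
We call $p^*$ the aligned price and put $y^*=Y(p^*)$. The proofs of \citet{capponi} use the corresponding properties that $m$ is decreasing with bounded slope (their Lemma~3) and that $Y'>0$. In general $L$ and $y^*$ depend on the $S_i$. If $-\bar\mu\le m'\le0$, $m\le\bar p$, $S_i\le\overline Q$, and $C$ is concave and differentiable, one can take $L=(1+\bar\mu)/C'(\bar p)$, and $y^*\le C(\bar p)+N_S\overline Q$.

Without renewable suppliers, a DA dispatch $y=C(p_f)$ gives $p_s=P(D)\one\{D>y\}$. Define
\[
M(y)=\E[P(D)\one\{D>y\}],\qquad G(y)=M(y)-P(y).
\]
Then $g(p)=G(C(p))$, and $y^*$ is the root of $G$.

\begin{assumption}\label{as:bench}
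There are no renewable suppliers. The function $P$ is continuously differentiable on $[0,\infty)$, with $P'>0$ on $(0,\infty)$. Demand has a bounded density $f$. Both $P'$ and $f$ are Lipschitz near $y^*$, and $f(y^*)>0$.
\end{assumption}
Assumption~\ref{as:bench} implies Assumption~\ref{as:gen} with $L=\sup_{[0,y^*]}(P'+Pf)$. Under it we define
\begin{equation}\label{eq:mu}
\mu=-m'(p^*)=\frac{P(y^*)f(y^*)}{P'(y^*)}>0,\qquad q^*=\frac{\mu}{1+\mu}\,y^* .
\end{equation}

\subsection{DA Market}
Let $Z=y^*+\eps-q$. This \emph{imbalance} is the volume the traders must buy for the prices to align. Clearing requires $\sum_vb_v=Z-y^*+Y(p_f)$.

\begin{lemma}[\textbf{Market clearing}]\label{le:clear}
Fix the bids and let Assumption~\ref{as:gen}(i) hold. Each imbalance $z\in\mathbb R$ has a unique clearing price $\pi(z)$, which is continuous and nonincreasing in $z$. The functions
\[
x(z)=y^*-Y(\pi(z)),\qquad V(z)=z-x(z),\qquad \gamma(z)=g(\pi(z))^+
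\]
are continuous and nondecreasing. Moreover $V\ge0$, $\gamma\le g(0)$, and $\gamma(z)>0$ implies $V(z)<z$. In particular $\gamma(z)=0$ for $z\le0$.
\end{lemma}
Here $V$ is the cleared virtual volume and $\gamma$ is the DA discount.

\begin{lemma}[\textbf{Block deviations}]\label{le:block}
Let Assumption~\ref{as:gen}(i) hold, and suppose each trader's bid is a best response.
\begin{enumerate}[(i)]
\item Almost surely, $g(p_f)<0$ implies $V(Z)=0$ and $Z<0$.
\item Let $\zeta=Z-\delta$ with $\delta\ge0$, or $\zeta=\min\{Z,z_0\}$ with $z_0\in\mathbb R$. Then
\begin{equation}\label{eq:key}
\E\Big[\gamma(\zeta)\big((N-1)(Z-\zeta)+x(Z)-x(\zeta)\big)\Big]\le\E\Big[\big(\gamma(Z)-\gamma(\zeta)\big)Z\Big].
\end{equation}
\end{enumerate}
\end{lemma}
By adding a block, a trader makes the market clear as if the imbalance were $\zeta$. She receives the whole block, while the cost of the higher price is spread over all existing positions. Summing over traders gives \eqref{eq:key}.

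\begin{proposition}[\textbf{Existence}]\label{pr:exist}
Suppose there are no renewable suppliers, or they offer their residual capacity at price zero in the RT market. Suppose also that net demand $D-\sum_iQ_i$ is atomless and is positive with positive probability. Then, for every $N\ge2$ and every shock, there is an equilibrium with $p_f=p^*$. It is robust when $\eps\equiv0$.
\end{proposition}
The best equilibrium therefore has no gap. We now turn to the worst one.

\section{Impact of Finitely Many Virtual Traders}\label{sc:impact}
We treat the market first without and then with renewable suppliers. For a bounded shock, let $\bar\eps$ be its essential supremum, and let $T(u)=\Prob(\eps>\bar\eps-u)$ for $u>0$. The shock is \emph{doubling} with constant $\Lambda$ if $T(2u)\le\Lambda T(u)$ for all $u>0$. This holds for some $\Lambda$ whenever $T(u)$ is of order $u^\alpha$ near zero, with $\alpha\ge0$. The case $\eps\equiv0$ has $\alpha=0$, and a uniform shock has $\alpha=1$.

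\begin{proposition}[\textbf{Exact rates of price alignment}]\label{pr:main}
Let Assumption~\ref{as:bench} hold. Let $\Gamma_N$ be the supremum of $\E|g(p_f)|$ over equilibria with $N$ traders, and $\Gamma_N^{\rm rob}$ the supremum over robust equilibria.
\begin{enumerate}[(i)]
\item If $\eps\equiv0$, then $\Gamma_N=\Theta(1/N)$. For large $N$, this order is attained by an equilibrium with identical, differentiable, strictly decreasing bids.
\item If $\eps\equiv0$, then $\Gamma_N^{\rm rob}=\Theta\big(N^{-1}(1+\mu)^{-N}\big)$.
\item If $\eps$ is bounded and doubling, then $\Gamma_N=\Theta\big(N^{-1}T(1/N)\big)$.
\item If $\eps$ is unbounded, then $\Gamma_N=0$ for every $N\ge2$.
\end{enumerate}
The orders refer to $N\to\infty$, with constants depending only on $P$, $f$, and the law of $\eps$.
\end{proposition}

A discount survives only if rivals bid so steeply that buying more would move the price sharply. A bid that must be optimal at many imbalances has to be steep along that whole range. The discount then grows like $z^{N-1}$, and it is at most of order $1/N$ at the largest imbalance. It is therefore negligible except near the top of the range, and it disappears when the range has no top. In part (ii), the top is $z=y^*$, which corresponds to $q'=0$. When there is a discount, the LSE buys at least about $q^*$, because DA purchases lower the RT price it pays. The actual imbalance is then at most about $y^*/(1+\mu)$.

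The lower bounds use a common bid $\psi(s)$, written as a function of the gap $s$. It solves the ordinary differential equation (ODE)
\begin{equation}\label{eq:ode}
(N-1)\,s\,\psi'(s)=\psi(s)-s\,\chi'(s),\qquad\text{where }\chi(s)=y^*-G^{-1}(s).
\end{equation}

We next allow renewable suppliers. The following three results use only the traders' optimality, so they hold however the other participants choose their bids.

\begin{proposition}[\textbf{Bounded shocks}]\label{pr:bounded}
Let Assumption~\ref{as:gen} hold, let $\eps$ be bounded, and put $U=y^*+\bar\eps$. In every equilibrium:
\begin{enumerate}[(i)]
\item $g(p_f)\le LU/N$ almost surely;
\item if $\eps$ has a density bounded by $h$, then $\displaystyle \E[g(p_f)^+]\le\frac{hLU^2}{N(N-1)}$;
\item if $\eps$ is doubling with constant $\Lambda$, then $\displaystyle \E[g(p_f)^+]\le\frac{2LU}{N}\,T\Big(\frac{4\Lambda U}{N-1}\Big)$.
\end{enumerate}
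\end{proposition}
By Lemma~\ref{le:block}(i), the gap is nonnegative whenever a virtual bid clears. This is always the case for the strictly decreasing DEC bids of \citet{capponi}. Part (i) thus recovers their limit whenever $LU$ stays bounded.

\begin{proposition}[\textbf{Robust equilibria}]\label{pr:robust}
Let Assumption~\ref{as:gen} hold and $\eps\equiv0$. In every robust equilibrium with $q\le y^*$,
\[
0\le g(p_f)\le\frac{Ly^*}{N}\Big(1-\frac{q}{y^*}\Big)^{N-1}.
\]
\end{proposition}

\begin{proposition}[\textbf{Two traders suffice}]\label{pr:two}
Let Assumption~\ref{as:gen}(i) hold, let $\eps$ be unbounded with finite mean, and let $N\ge2$. In every equilibrium, $g(p_f)\le0$ almost surely, and $g(p_f)=0$ almost surely on the event $\{q\le y^*+\eps\}$.
\end{proposition}
Outside this event the LSE's own bid pushes the price above $p^*$, which DEC bids cannot undo. The shock need not have a density or an interval as its support, and it may be zero with probability arbitrarily close to one. A single trader would not suffice: a small block bid earns her a positive expected profit, so her best response must leave a discount.

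Our last result concerns quantities.

\begin{proposition}[\textbf{The LSE's DA demand}]\label{pr:quant}
Let Assumption~\ref{as:bench} hold and $\eps\equiv0$. Consider an equilibrium in which all bids are positive and differentiable near $p_f$, and $f$ is continuous at $y=C(p_f)$. Put $\beta=-\sum_vB_v'(p_f)$ and $\mu_y=P(y)f(y)/P'(y)$. Then
\[
g(p_f)=\frac{y}{(N+1)C'(p_f)+N\beta},\qquad
q=\frac{\mu_y+\theta}{1+\mu_y}\,y\quad\text{for some }\theta\in\Big[\frac1{N+1},\frac1N\Big).
\]
In particular, $q=q^*+O(1/N)$ uniformly over such equilibria.
\end{proposition}
The limit $q^*$ agrees with the first order condition in the proof of Proposition~8 of \citet{capponi}.

\section{Numerical Illustration}\label{sc:ex}
Let $P(y)=y$ and $\eps\equiv0$. Without virtual traders, the LSE minimizes the convex function $q^2+\E[(D-q)^+D]$, so its bid $q^0$ solves $2q^0=M(q^0)$. Table~\ref{tab:ex} reports two cases.

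\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\hline
Demand & $y^*$ & $1+\mu$ & $q^0$ & $q^*$\\ \hline
Uniform on $[0,1]$ & $\sqrt2-1$ & $\sqrt2$ & $0.236$ & $0.121$\\
Uniform on $[0.9,1.1]$ & $0.918$ & $5.590$ & $0.500$ & $0.754$\\ \hline
\end{tabular}
\caption{Aligned dispatch, base of the exponential rate, and the LSE's bids.}
\label{tab:ex}
\end{table}

In the first market, the exponential factor in $\Gamma_N^{\rm rob}$ halves with every two additional traders. In the second, each trader divides it by more than five. Virtual trading with many traders lowers the LSE's bid in the first market and raises it in the second. The decline described by \citet{capponi} thus depends on the demand distribution.

\section{Conclusion}\label{sc:concl}
The number of virtual traders needed for price alignment depends on the range of conditions their bids must face. In the regular market without renewable suppliers, the worst pure equilibrium gap is of order $1/N$ when the imbalance is known. It is exponentially small when bids are robust to the LSE's choice, and it is zero with two traders under an unbounded independent shock. Corresponding bounds on the DA discount hold with strategic renewable suppliers under Assumption~\ref{as:gen}. We have not verified that assumption, or existence, for a specific supply function equilibrium in the RT market. Mixed strategies, position limits, and shocks that carry information about RT prices also remain open.

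\newpage
\appendix
\begin{center}{\LARGE Appendix}\end{center}

\section{Solution of the ODE \eqref{eq:ode}}\label{ap:ode}
Let Assumption~\ref{as:bench} hold and write $y(s)=G^{-1}(s)$. Fix $s_0\in(0,g(0))$ such that $P'$ and $f$ are Lipschitz on a neighborhood of $[y(s_0),y^*]$. On $[0,s_0]$, the function $\chi(s)=y^*-y(s)$ has the continuous derivative $1/(P'+Pf)$, evaluated at $y(s)$. Let $K$ be the maximum of this derivative, and set
\[
\bar s=\frac1N\min\Big\{s_0,\frac{y^*-q^*}{4K}\Big\},\qquad \hat p=g^{-1}(\bar s).
\]

\begin{lemma}\label{le:ode}
Let $N\ge3$ and $\hat z\ge y^*-q^*$. There is a bid $B_0$ with the following properties when all traders use it.
\begin{enumerate}[(i)]
\item $B_0=\infty$ below $\hat p$, and $B_0=0$ on $[p^*,\infty)$. It is continuous on $[\hat p,\infty)$ and has a continuous negative derivative on $[\hat p,p^*)$.
\item At every imbalance $z\le\hat z$, no trader can gain by changing her bid.
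\item For $z\ge0$ the gap equals $\gamma(z)\in[0,\bar s]$, and $\gamma=\bar s$ on $[\hat z,\infty)$. On $(0,\hat z)$, $\gamma$ is continuously differentiable, with
\begin{equation}\label{eq:elast}
\gamma'(z)\ge\frac{(N-1)\gamma(z)}{z},\qquad \gamma(z)\ge\bar s\,\Big(\frac z{\hat z}\Big)^N .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\kappa=1/(N-1)$ and $\bar b=(\hat z-\chi(\bar s))/N$. Since $\chi(\bar s)\le K\bar s\le\hat z/(4N)$, we have $\bar b\ge2K\bar s$. For $s\in[0,\bar s]$ define
\[
\psi(s)=\bar b\,(s/\bar s)^{\kappa}+\kappa s^{\kappa}\int_s^{\bar s}\chi'(u)\,u^{-\kappa}\,du .
\]
Differentiation gives \eqref{eq:ode}. Also $\psi(0)=0$, $\psi(\bar s)=\bar b$, and $\psi(s)\ge\bar bs/\bar s\ge2Ks$. Hence $\psi'>0$ on $(0,\bar s]$ by \eqref{eq:ode}. Let $B_0(p)=\psi(g(p))$ on $[\hat p,p^*]$, extended as in (i).

For $z\in[0,\hat z]$, the market clears at the gap $s=\gamma(z)$ that solves
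\begin{equation}\label{eq:zs}
z=N\psi(s)+\chi(s),
\end{equation}
and each trader receives $\psi(s)$. For $z>\hat z$ the gap is $\bar s$. For $z<0$ no virtual bid clears.

(ii) After any deviation the gap $s$ is at most $\bar s$, since the rivals' demand is infinite below $\hat p$. If $s\le0$, the deviator earns at most zero. Otherwise she earns at most
\[
\phi(s)=s\big(z-\chi(s)-(N-1)\psi(s)\big).
\]
By \eqref{eq:ode}, $\phi'(s)=z-\chi(s)-N\psi(s)$, which is decreasing. For $z\le\hat z$, the maximum of $\phi$ on $[0,\bar s]$ is therefore $\phi(\gamma(z))\ge0$. This is her payoff from $B_0$.

(iii) By \eqref{eq:ode} and \eqref{eq:zs}, with $s=\gamma(z)$,
\[
\gamma'(z)=\frac{1}{N\psi'(s)+\chi'(s)}=\frac{(N-1)s}{z-\chi(s)-s\chi'(s)} .
\]
Since $0\le\chi(s)+s\chi'(s)\le2Ks\le\psi(s)\le z/N$, we get $(N-1)\gamma/z\le\gamma'\le N\gamma/z$. Integrating the upper bound on $\gamma'/\gamma$ from $z$ to $\hat z$ completes \eqref{eq:elast}.
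\end{proof}

\section{Proofs}
We prove Proposition~\ref{pr:main} after Propositions~\ref{pr:bounded}--\ref{pr:two}, on which it relies.

\begin{proof}[\textbf{Proof of Lemma~\ref{le:clear}}]
Let $B=\sum_vB_v$ and $\pi(z)=\inf\{p>0:z-y^*+Y(p)\ge B(p)\}$. Continuity of $Y$ gives
\[
B(\pi(z)+)\le z-y^*+Y(\pi(z))\le B(\pi(z)-),
\]
so this price clears the market with volume $V(z)\ge0$. No other price does, because $Y$ is strictly increasing and $B$ is nonincreasing. Clearly $\pi$ is nonincreasing, so $x$ and $\gamma$ are nondecreasing.

Let $z<z'$. If $\pi(z')=\pi(z)$, then $V(z')-V(z)=z'-z$. If $\pi(z')<\pi(z)$, then $V(z')\ge B(\pi(z')+)\ge B(\pi(z)-)\ge V(z)$. Thus $V$ and $x$ are nondecreasing and sum to $z$, so both are $1$-Lipschitz. Continuity of $\pi$ and $\gamma$ follows. Finally, $\gamma(z)>0$ means $\pi(z)<p^*$, that is, $x(z)>0$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{le:block}}]
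For each $z$, choose measurably quantities $b_v(z)$ that clear the original bids at $\pi(z)$. They sum to $V(z)$. Fix a trader $v$. If $\zeta=Z-\delta$, let $\hat B=B_v+\delta$. If $\zeta=\min\{Z,z_0\}$, let $\hat B=\infty$ below $\pi(z_0)$ and $\hat B=B_v$ elsewhere. For a given realization of $Z$, put
\[
p'=\pi(\zeta),\qquad a=b_v(\zeta)+Z-\zeta\ge0 .
\]
In both cases,
\begin{equation}\label{eq:sand}
\hat B(p)\ge a\ \text{ for }p<p',\qquad \hat B(p)\le a\ \text{ for }p>p'.
\end{equation}
In the second case, note that $a=b_v(Z)$ and $p'\ge\pi(z_0)$ when $Z\le z_0$, while $a\ge b_v(z_0)$ and $p'=\pi(z_0)$ when $Z>z_0$.

For $\eta>0$, let $v$ bid $\hat B(p-\eta)$ at prices $p<p^*$ and zero at prices $p\ge p^*$. This bid is admissible and never makes a loss. Let $p''$ be the resulting price and $b''$ her quantity. We claim that if $p'+\eta<p^*$, then $p''\le p'+\eta$ and $b''\ge a$, however ties are broken.

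If $p''\le p'$, the claim follows from the first inequality in \eqref{eq:sand}. If $p''>p'$, each rival $j$ receives at most $b_j(\zeta)$, so
\[
b''\ge Z-y^*+Y(p'')-\big(V(\zeta)-b_v(\zeta)\big)=a+Y(p'')-Y(p')>a .
\]
The second inequality in \eqref{eq:sand} then forces $p''\le p'+\eta$. This proves the claim.

The deviation thus earns at least $g(p'+\eta)^+a$ in every realization. Let $\eta\downarrow0$. By monotone convergence, the original payoff of $v$ is at least $\E[\gamma(\zeta)(b_v(\zeta)+Z-\zeta)]$. Summing over $v$,
\begin{equation}\label{eq:sum}
\E\big[\gamma(\zeta)\big(V(\zeta)+N(Z-\zeta)\big)\big]\le\E[g(p_f)V(Z)]\le\E[\gamma(Z)V(Z)]\le g(0)\,\E[Z^+]<\infty .
\end{equation}
Taking $\zeta=Z$ shows that $V(Z)=0$ almost surely on $\{g(p_f)<0\}$. On this event $Z=x(Z)<0$, which proves (i). For (ii), substitute $V(\zeta)=V(Z)-(Z-\zeta)+x(Z)-x(\zeta)$ in \eqref{eq:sum}. This bounds the left side of \eqref{eq:key} by $\E[(\gamma(Z)-\gamma(\zeta))V(Z)]$. By Lemma~\ref{le:clear}, $V(Z)<Z$ whenever $\gamma(Z)>\gamma(\zeta)$.
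\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:exist}}]
Let $D_n=D-\sum_iQ_i$. Here $p_s=P(D_n)$ if $D_n>C(p_f)$, and $p_s=0$ otherwise. So $m$ is continuous, nonincreasing, positive at zero, and independent of the $S_i$. Hence $p^*$ is well defined. Let $p_s^*$ be the RT price when $p_f=p^*$. Supplier $i$ earns $\E[p_fS_i(p_f)+(Q_i-S_i(p_f))p_s]$.

Let every trader bid $\infty$ below $p^*$ and zero elsewhere. Let $q=0$ and $S_i(p)=\overline Q\min\{p/p^*,1\}$. Then $p_f=p^*$. For any quantity of the LSE, each trader earns zero and cannot bring the price below $p^*$, so her bid is optimal. A renewable supplier cannot move the price, and earns $\E[Q_ip_s^*]$ whatever it offers.

Suppose the LSE bids $q'$. In each realization of $\eps$ the price is at least $p^*$. If it is higher, then $q'\ge C(p_f)+N_S\overline Q$. In that case $D>q'$ implies $D_n>C(p_f)$ and hence $p_s=p_s^*$. In either case the LSE's cost is at least $p^*q'+\E[(D-q')^+p_s^*]\ge\E[Dp_s^*]$, which is its cost at $q=0$.
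\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:bounded}}]
The essential supremum of $Z$ is $\bar z=U-q\le U$.

(i) Suppose the bound fails. Then $\E[(\gamma(Z)-c)^+]>0$ for some $c>LU/N$. By continuity there is $z_0$ with $\gamma(z_0)=c$. On $\{Z>z_0\}$, Lemma~\ref{le:clear} and Assumption~\ref{as:gen}(ii) give
\[
Z-z_0\ge x(Z)-x(z_0)\ge(\gamma(Z)-c)/L .
\]
With $\zeta=\min\{Z,z_0\}$, inequality \eqref{eq:key} yields $(Nc/L)\,\E[(\gamma(Z)-c)^+]\le U\,\E[(\gamma(Z)-c)^+]$, a contradiction. By continuity we also obtain $\gamma(\bar z)\le LU/N$.

For the other parts, take $\zeta=Z-\delta$ in \eqref{eq:key}:
\begin{equation}\label{eq:shift}
(N-1)\,\delta\,\E[\gamma(Z-\delta)]\le U\big(\E[\gamma(Z)]-\E[\gamma(Z-\delta)]\big).
\end{equation}
The measure $d\gamma$ is atomless, and Tonelli's theorem gives, for $\delta\ge0$,
\begin{equation}\label{eq:layer}
\E[\gamma(Z-\delta)]=\int_{-\infty}^{\bar z}\Prob(Z>t+\delta)\,d\gamma(t).
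\end{equation}

(ii) By \eqref{eq:layer}, the right side of \eqref{eq:shift} is at most $Uh\delta\gamma(\bar z)$. Divide by $\delta$ and let $\delta\downarrow0$.

(iii) Choose $\delta=(2\Lambda-1)U/(N-1)$. Then \eqref{eq:shift} reads $2\Lambda\,\E[\gamma(Z-\delta)]\le\E[\gamma(Z)]$. Write $\E[\gamma(Z)]=I_1+I_2$, where
\[
I_1=\int_{-\infty}^{\bar z-2\delta}T(\bar z-t)\,d\gamma(t),\qquad
I_2=\int_{\bar z-2\delta}^{\bar z}T(\bar z-t)\,d\gamma(t)\le T(2\delta)\gamma(\bar z).
\]
For $t\le\bar z-2\delta$, doubling gives $\Prob(Z>t+\delta)\ge T((\bar z-t)/2)\ge T(\bar z-t)/\Lambda$. Hence
\[
2I_1\le2\Lambda\,\E[\gamma(Z-\delta)]\le I_1+I_2 .
\]
So $\E[\gamma(Z)]\le2I_2\le2T(2\delta)LU/N$, and $2\delta\le4\Lambda U/(N-1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:robust}}]
By robustness, Lemma~\ref{le:block} and the proof of Proposition~\ref{pr:bounded}(i) apply to every constant imbalance $z\le y^*$. In particular $\gamma(y^*)\le Ly^*/N$ and $g(p_f)=\gamma(y^*-q)$. For $0<z\le y^*$ and $\lambda\in(0,1)$, inequality \eqref{eq:key} with $\delta=(1-\lambda)z$ gives
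\[
\big(1+(N-1)(1-\lambda)\big)\gamma(\lambda z)\le\gamma(z).
\]
Fix $z_1\in(0,y^*)$. Apply this inequality $n$ times with $\lambda=(z_1/y^*)^{1/n}$, starting at $y^*$. As $n\to\infty$, $n(1-\lambda)\to\log(y^*/z_1)$. Therefore $\gamma(z_1)\le\gamma(y^*)(z_1/y^*)^{N-1}$. This also holds at $z_1=0$ and $z_1=y^*$. Take $z_1=y^*-q$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:two}}]
By Lemma~\ref{le:block}(i), it suffices to show that $\gamma\equiv0$. Suppose instead that $\sup\gamma=3c>0$; the supremum is finite by Lemma~\ref{le:clear}. Choose $z_1>0$ with $\gamma(z_1)\ge2c$. For $z_0\ge z_1$, apply \eqref{eq:key} with $\zeta=\min\{Z,z_0\}$. Using $N\ge2$ and $\gamma(Z)-\gamma(z_0)\le c$, we get
\[
2c\,\E[(Z-z_0)^+]\le\E\big[(\gamma(Z)-\gamma(z_0))^+Z\big]\le z_0\,\E\big[(\gamma(Z)-\gamma(z_0))^+\big]+c\,\E[(Z-z_0)^+].
\]
All terms are finite. Let $H(t)=\Prob(Z>t)$. It follows that, for every $z_0\ge z_1$,
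\begin{equation}\label{eq:tail}
c\int_{z_0}^\infty\frac{H(t)}{t}\,dt\le\frac c{z_0}\int_{z_0}^\infty H(t)\,dt\le\int_{z_0}^\infty H(t)\,d\gamma(t).
\end{equation}
Since $\eps$ is unbounded, $H>0$ everywhere. The function $1/H$ is nondecreasing and right-continuous, so there is a measure $\nu$ on $[z_1,\infty)$ with $\nu([z_1,t])=1/H(t)$. Integrate \eqref{eq:tail} with respect to $\nu(dz_0)$. By Tonelli's theorem,
\[
\infty=c\int_{z_1}^\infty\frac{dt}{t}\le\int_{z_1}^\infty d\gamma(t)\le c,
\]
a contradiction.
\end{proof}

We need two facts about the LSE under Assumption~\ref{as:bench}. The first controls negative gaps.

\begin{lemma}\label{le:sign}
Let Assumption~\ref{as:bench} hold and $\bar\mu=\sup_{y\ge y^*}P(y)f(y)/P'(y)<\infty$. In every equilibrium, $\E[p_f]\le p^*$ and $\E|g(p_f)|\le(2+\bar\mu)\,\E[g(p_f)^+]$.
\end{lemma}
\begin{proof}
If $q\le y^*$, then $Z\ge0$, and $p_f\le p^*$ by Lemma~\ref{le:block}(i). Let $q>y^*$. Almost surely, either $p_f\le p^*$ or no virtual bid clears. In both cases $C(p_f)\le q$. The LSE's cost is thus $q\,\E[p_f]+\E[(D-q)^+P(D)]$. Bidding $y^*$ instead does not raise the DA price in any realization, and so costs at most $y^*\E[p_f]+\E[(D-y^*)^+P(D)]$. Optimality of $q$ gives
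\[
(q-y^*)\,\E[p_f]\le\E\big[\big((D-y^*)^+-(D-q)^+\big)P(D)\big]\le(q-y^*)M(y^*)=(q-y^*)p^* .
\]
Hence $\E[p_f]\le p^*$, that is, $\E[(p_f-p^*)^+]\le\E[(p^*-p_f)^+]$. The second claim follows because $-g(p)\le(1+\bar\mu)(p-p^*)$ for $p\ge p^*$, and $g(p)\ge p^*-p$ for $p\le p^*$.
\end{proof}

The second fact describes the LSE's cost. Let $R(y)=\E[DP(D)\one\{D>y\}]$. With bid $q$ and DA dispatch $y$, its saving relative to the constant $R(y^*)$ is
\[
\Sigma(q,y)=R(y^*)-qP(y)-\E[(D-q)^+P(D)\one\{D>y\}].
\]
Since $(D-q)^+\ge D-q$,
\begin{equation}\label{eq:sav1}
\Sigma(q,y)\le R(y^*)-R(y)+qG(y),\qquad\text{with equality if }q\le y .
\end{equation}
For $y\le q$, the expectation in $\Sigma(q,y)$ does not depend on $y$. Therefore
\begin{equation}\label{eq:sav2}
\Sigma(q,y)\le\Sigma(q,y^*)\le0\qquad\text{if }y^*\le y\le q .
\end{equation}
For $s\in[0,s_0]$, put $\rho(s)=R(y(s))-R(y^*)$. At $y=y(s)$, the right side of \eqref{eq:sav1} equals $qs-\rho(s)$. The derivative $\rho'(s)$ is $yPf/(P'+Pf)$ evaluated at $y(s)$. It is nonnegative and Lipschitz, and $\rho'(0)=q^*$ by \eqref{eq:mu}. So, for some constant $\ell$,
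\begin{equation}\label{eq:rho}
|\rho'(s)-q^*|\le\ell s\qquad\text{for }s\in[0,s_0].
\end{equation}

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:main}}]
The suprema are over nonempty sets by Proposition~\ref{pr:exist}.

\medskip\noindent\textbf{Step 1: Upper bounds.}
Part (iv) follows from Proposition~\ref{pr:two} and Lemma~\ref{le:sign}. The upper bound in (iii) follows from Proposition~\ref{pr:bounded}(iii) and Lemma~\ref{le:sign}, since a fixed number of doublings gives $T(4\Lambda U/(N-1))=O(T(1/N))$. The upper bound in (i) is the case $T\equiv1$.

For (ii), take a robust equilibrium with gap $s$. By Lemma~\ref{le:sign}, $s\ge0$, and we may assume $s>0$. For large $N$ we have $s\le Ly^*/N\le s_0$. Since $q\le y(s)$, the LSE saves $qs-\rho(s)$. If it bid $y^*$, the imbalance would be zero. Robustness and Lemma~\ref{le:block}(i) would then give the price $p^*$, with saving $\Sigma(y^*,y^*)=0$. Hence $q\ge\rho(s)/s\ge q^*-\ell Ly^*/N$ by \eqref{eq:rho}. Proposition~\ref{pr:robust} yields
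\[
s\le\frac{Ly^*}{N}\Big(\frac1{1+\mu}+\frac{\ell L}{N}\Big)^{N-1}\le\frac{Ly^*e^{\ell L(1+\mu)}}{N(1+\mu)^{N-1}} .
\]

\noindent\textbf{Step 2: A family of equilibria.}
Let $\eps$ be bounded and let $\bar s$ be as in Appendix~\ref{ap:ode}. Put $q_-=\min_{[0,\bar s]}\rho'$, so that $0\le q_-\le q^*$. Choose any $\hat z$ with
\[
y^*+\bar\eps-q_-\le\hat z\le y^*+\bar\eps+1,
\qquad\text{and put}\qquad
q_+=\max_{[0,\bar s]}\rho'+\frac{\hat z}{N-1}.
\]
By \eqref{eq:rho}, $q_\pm=q^*+O(1/N)$. Since $y(\bar s)\to y^*>q^*$, we have $q_+\le y(\bar s)$ for large $N$, which we assume from now on. Let all traders use the bid $B_0$ of Lemma~\ref{le:ode}.

For a bid $q\ge0$ of the LSE, let $Z=y^*+\eps-q$ and define
\[
w(q,\eps)=q\gamma(Z)-\rho(\gamma(Z)),\qquad W(q)=\E[w(q,\eps)].
\]
The LSE's expected saving is at most $W(q)$. Indeed, if $Z\ge0$, the dispatch is $y(\gamma(Z))$ and \eqref{eq:sav1} applies. If $Z<0$, the dispatch is $q-\eps\in(y^*,q]$, $w=0$, and \eqref{eq:sav2} applies. If $q\le y(\bar s)$, then $Z>0$ and the dispatch is at least $q$, so the saving equals $W(q)$.

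For fixed $\eps$, the function $w$ is continuous in $q$. Except where $Z\in\{0,\hat z\}$, it has the derivative
\[
\frac{\partial w}{\partial q}=\gamma(Z)-\big(q-\rho'(\gamma(Z))\big)\gamma'(Z).
\]
For $q\le q_-$ this is nonnegative. For $q\ge q_+$ we have $Z<\hat z$, and the derivative is nonpositive. It vanishes if $Z<0$, and if $Z>0$, then \eqref{eq:elast} gives
\[
\big(q-\rho'(\gamma(Z))\big)\gamma'(Z)\ge\frac{\hat z}{N-1}\cdot\frac{(N-1)\gamma(Z)}{Z}\ge\gamma(Z).
\]
Hence the continuous function $W$ attains its maximum over $[0,\infty)$ at some $q_N\in[q_-,q_+]$. Since $q_N\le y(\bar s)$, this bid is a best response of the LSE. Since $q_N\ge q_-$, we have $Z\le\hat z$ almost surely, so $B_0$ is a best response of each trader by Lemma~\ref{le:ode}(ii). We have found an equilibrium with $q_N=q^*+O(1/N)$.

\medskip\noindent\textbf{Step 3: Lower bounds.}
For (i) and (iii), take $\hat z=y^*+\bar\eps-q_-+1/N$. On the event $\{\eps>\bar\eps-1/N\}$ we have $Z\ge\hat z-O(1/N)$. As $\hat z\ge y^*-q^*>0$, the factor $(Z/\hat z)^N$ is bounded below by a positive constant on this event. Since $\bar s$ is a constant multiple of $1/N$, \eqref{eq:elast} gives $\E[\gamma(Z)]=\Omega(N^{-1}T(1/N))$.

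For (ii), take $\eps\equiv0$ and $\hat z=y^*$. Every $q'\ge0$ gives an imbalance of at most $\hat z$, so the equilibrium is robust. By \eqref{eq:elast}, its gap is at least
\[
\bar s\Big(1-\frac{q_N}{y^*}\Big)^N\ge\bar s\Big(\frac1{1+\mu}-O(1/N)\Big)^N=\Omega\big(N^{-1}(1+\mu)^{-N}\big).
\]

\noindent\textbf{Step 4: Differentiable bids in (i).}
Take the first equilibrium of Step 3 with $\eps\equiv0$. It has $0<Z<\hat z$, so its price $p_N$ lies in $(\hat p,p^*)$. Also $W(q_N)\ge W(q_+)>0$, because $q_+>\max_{[0,\bar s]}\rho'$ and $q_+<y^*$. Choose a positive, continuously differentiable, strictly decreasing function $\tilde B$ on $[0,\infty)$ such that
\begin{gather*}
\tilde B=B_0\ \text{near }p_N,\qquad \tilde B\ge B_0\ \text{on }[\hat p,p^*],\qquad \tilde B(\hat p)\ge y^*,\\
N\tilde B(p)\,|g(p)|\le W(q_N)\ \text{for }p>p^*.
\end{gather*}
To obtain it, make $B_0$ steeper to the left of $p_N$ and flatter between $p_N$ and $p^*$, and let it decay quickly after $p^*$. The last condition can be met because $|g(p)|\le(1+\bar\mu)(p-p^*)$.

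Let all traders bid $\tilde B$. The outcome is unchanged, and no unilateral deviation produces a price below $\hat p$. At a price in $[\hat p,p^*]$, a deviating trader or LSE receives no more than against $B_0$ at the same price. The gap there is nonnegative, so the trader's profit and the LSE's saving \eqref{eq:sav1} are no larger than before. At a price $p>p^*$, a trader earns at most zero. The LSE reaches such a price with $q=y-N\tilde B(p)$, where $y=C(p)$. By \eqref{eq:sav1} and \eqref{eq:sav2}, it then saves
\[
\Sigma(y,y)+N\tilde B(p)\,|g(p)|\le W(q_N).
\]
The new profile is therefore an equilibrium with the same gap.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:quant}}]
Put $s=g(p_f)$, $\beta_v=-B_v'(p_f)$, and $C'=C'(p_f)$. We have $y>0$ and $g'(p_f)=-(1+\mu_y)$. Trader $v$ can induce any price $p$ near $p_f$, earning $g(p)\big(C(p)-q-\sum_{j\ne v}B_j(p)\big)$. Her first order condition is
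\begin{equation}\label{eq:focv}
(1+\mu_y)\,b_v=s\,(C'+\beta-\beta_v).
\end{equation}
In particular $s>0$. The LSE induces the price $p$ by bidding $q(p)=C(p)-\sum_vB_v(p)$. By \eqref{eq:sav1}, its cost is $R(C(p))-q(p)g(p)$. The derivative at $p_f$ is $(1+\mu_y)q-\mu_yy-s(C'+\beta)$. This is negative if $q=0$, in which case a larger bid would cost less. Hence $q>0$ and
\begin{equation}\label{eq:focl}
(1+\mu_y)\,q-\mu_yy=s\,(C'+\beta).
\end{equation}
Adding \eqref{eq:focl} and the $N$ equations \eqref{eq:focv} gives $y=s((N+1)C'+N\beta)$. Substituting into \eqref{eq:focl} gives the formula for $q$, with
\[
\theta=\frac{C'+\beta}{(N+1)C'+N\beta}\in\Big[\frac1{N+1},\frac1N\Big).
\]
For large $N$, Proposition~\ref{pr:bounded}(i) gives $s\le Ly^*/N\le s_0$. Then $q=\rho'(s)+\theta y/(1+\mu_y)=q^*+O(1/N)$ by \eqref{eq:rho}.
\end{proof}

\end{document}
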